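\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\tP}{\widetilde{\mathbb P}}
\newcommand{\tE}{\widetilde{\mathbb E}}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\newcommand{\step}[2]{\par\smallskip\noindent\textbf{Step #1. (#2)}\ }
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
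\numberwithin{equation}{section}

\title[Singular Control through Saturating Sensors]{Sharp Thresholds for Stabilizing a Linear Diffusion by Singular Control through Saturating Noisy Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A nondegenerate linear diffusion in $\R^m$ is steered by an additive control of bounded variation. The controller observes it in white noise, through fixed sensors that measure linearly independent directions and saturate at their extreme values. For every $p\in[0,1]$ we give an explicit necessary and sufficient condition for the existence of a control that keeps the $p$-th moments of the state and of the fuel spent per unit time bounded, where $p=0$ stands for tightness of the state. The condition involves only the saturation levels and the unstable eigenvalues on the subspaces hidden from the various groups of sensors. The case $p=1$ decides whether the ergodic singular control problem with linear holding cost has finite value. For $p>1$ the condition is sufficient under one more inequality. This gives the exact mean-square threshold when the drift matrix has no nonnegative real eigenvalue.
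\end{abstract}
\maketitle

\noindent\textbf{Keywords:} Singular stochastic control; partial observation; unnormalized filter; data-rate theorem; sensor saturation.

\smallskip
\noindent\textbf{AMS 2020:} 93E15, 93E20, 93E11, 60G35, 94A24.

\section{Introduction}

This paper determines when a hidden linear diffusion can be held in place, over an unlimited time horizon, by a singular control based on saturated measurements. The signal $X$ and the observation $Y$ evolve as
\begin{equation}\label{eq:model}
\left\{\begin{aligned}
\dd X_t&=AX_t\,\dd t+\sigma\,\dd W_t+\dd\nu_t,\\
\dd Y^j_t&=g_j(c_j\cdot X_t)\,\dd t+\dd B^j_t,\qquad j=1,\dots,n.
\end{aligned}\right.
\end{equation}
Here $\sigma$ is invertible, the vectors $c_j\in\R^m$ are linearly independent, $|g_j|\le\mu_j$, and $g_j(\pm\infty)=\pm\mu_j$. The control $\nu$ is $\R^m$-valued and adapted to $Y$. Its total variation $|\nu|$ is the fuel spent.

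Calvia and Ferrari \cite{CF} set up the filtering theory of singularly controlled signals as a first step towards the corresponding control problems. Their horizon is finite, and their uniqueness theory concerns bounded sensors. (See \cite{XXY} for recent results on filtering equations with observation-adapted inputs.) For long-run control problems, a question arises before any optimization: is there a policy of finite cost at all? A singular control can cancel any known displacement instantly, so the only obstruction is information. A bounded sensor supplies information at a bounded rate, and an unstable drift creates uncertainty at a positive rate.

We find the exact balance. Suppose for the moment that there is one sensor and that the system is detectable. Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the nonnegative real parts of the eigenvalues of $A$. The laws of $X_t$ can be kept tight if and only if $\lambda_1+\dots+\lambda_d<\mu_1^2/2$. This can be done at a finite mean rate of fuel consumption if and only if
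\[
\max_{1\le k\le d}\Bigl(1+\frac1k\Bigr)(\lambda_1+\dots+\lambda_k)<\frac{\mu_1^2}{2}.
\]
Between the two thresholds the system can be stabilized, but only at infinite average cost.

Without noise, output saturation does not prevent the stabilization of a controllable and observable single-input, single-output system \cite{Kr}. Thresholds like ours appear instead in the data-rate theorems of networked control, such as that of Nair and Evans \cite{NE}. Matveev and Savkin \cite{MS} obtained conditions indexed by groups of sensors for noiseless digital links. Minero, Franceschetti, Dey and Nair \cite{MFDN} gave necessary conditions and sufficient conditions for mean-square stability over links of random rate. For noisy links, Sahai and Mitter \cite{SM} showed that moment stabilization is governed by the anytime capacity; see also \cite{SJV}. In dimension one our condition has the form of Sahai's uncertainty-focusing bound, which is attained in \cite{Sa} for erasure channels or with an error-free side link.

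The constructions in that theory rest on designing an encoder, which for a vector plant processes the measurements and decides which mode to describe. System \eqref{eq:model} has no encoder. For prescribed nonlinear sensors, the recent works \cite{Li1,Li2} give necessary conditions in terms of directed information, and sufficient ones under regularity assumptions on the posterior. Our criterion is necessary and sufficient, and it is expressed through the coefficients alone.

\subsection{Methodology and main results}

The criterion is condition \eqref{eq:H} below. Theorem~\ref{th:main} shows that, for $0\le p\le1$, it characterizes stabilizability of the $p$-th moment. This holds in every dimension, for any number of sensors, and includes the boundary cases. Theorem~\ref{th:fuel} draws the consequences for fuel consumption and ergodic control. Theorem~\ref{th:high} concerns $p>1$, where our sufficient condition contains an additional inequality and is not always shown to be sharp.

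Necessity follows from changes of measure. For sufficiency, we observe that on large scales a saturating sensor reports on which side of a hyperplane the state lies, and that the control can translate this hyperplane. We thus face a noisy search for a moving point. In dimension one, the classical method of Horstein \cite{Ho} and of Burnashev and Zigangirov \cite{BZ} queries the median of a posterior distribution. Here the directions of the hyperplanes cannot be chosen, the posterior has no convexity, and different values of $k$ call for different powers of it.

We therefore choose each hyperplane so that it acts as a median for subexponentially many measures at once. The device is borrowed from defensive forecasting \cite{VTS}. The measures are built from powers of the unnormalized filter, as in Gallager's bounds \cite{Ga}, on partitions adapted to the past positions of the hyperplanes. Their cells are counted in the manner of Douady and Oesterl\'e \cite{DO}. A scaling limit, analogous to the fluid limits of queueing theory \cite{Dai}, then yields a pathwise concentration estimate for the filter (Theorem~\ref{th:loc}). Finally we iterate this estimate with an adaptive length scale, following the zooming idea of \cite{BL}.

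Section~\ref{sec:model} describes the model. Sections~\ref{sec:nec} and~\ref{sec:suf} treat necessity and sufficiency, and Section~\ref{sec:thr} combines them. Appendix~\ref{app} contains a lemma on outputs of linear systems.

\subsection{Notation}

We write $\|\cdot\|$ for Euclidean and operator norms, $\#$ for cardinality, and $\log^+=\max(\log,0)$. For a measure $\rho$ we put $\rho(f)=\int f\,\dd\rho$, and $\rho(\cdot\mid P)$ is its normalized restriction to $P$. A \emph{cube of side $r$} is a cell of the standard grid of mesh $r$ in the Euclidean space at hand. The positive constants $K$ and $c$ may change from line to line.

\section{Model formulation}\label{sec:model}

We use the reference probability formulation, as in \cite{CF}. On a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\PP)$, let $W$ and $Y$ be independent standard Brownian motions in $\R^m$ and $\R^n$, and let $X_{0^-}$ be $\mathcal F_0$-measurable. Let $(\mathcal Y_t)$ be the completed filtration of $Y$. A \emph{control} is a c\`adl\`ag, $(\mathcal Y_t)$-adapted, $\R^m$-valued process $\nu$ of locally finite variation, with $\nu_{0^-}=0$. The signal solves the first equation in \eqref{eq:model}. The following holds throughout.

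\begin{assumption}\label{hyp}\mbox{}
\begin{enumerate}
\item[(i)] The matrix $\sigma\in\R^{m\times m}$ is invertible.
\item[(ii)] The vectors $c_1,\dots,c_n$ are linearly independent.
\item[(iii)] Each $g_j\colon\R\to[-\mu_j,\mu_j]$ is Borel, with $\mu_j>0$ and $g_j(y)\to\pm\mu_j$ as $y\to\pm\infty$.
\item[(iv)] $\EE\|X_{0^-}\|^2<\infty$.
\end{enumerate}
\end{assumption}

Put $h_j(x)=g_j(c_j\cdot x)$. The densities
\[
\frac{\dd\tP}{\dd\PP}\Big|_{\mathcal F_t}=\exp\Bigl\{\int_0^th(X_s)\cdot\dd Y_s-\frac12\int_0^t\|h(X_s)\|^2\,\dd s\Bigr\}
\]
define a consistent family of probabilities, all denoted by $\tP$. Under $\tP$, the process $B=Y-\int_0^\cdot h(X_s)\,\dd s$ is a Brownian motion independent of $(X_{0^-},W)$, whose law is unchanged. Thus \eqref{eq:model} holds.

A control is \emph{$0$-stabilizing} if the $\tP$-laws of $X_t$, $t\ge0$, are tight. For $p>0$ it is \emph{$p$-stabilizing} if
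\[
\sup_{t\ge0}\tE\bigl[\|X_t\|^p+(|\nu|_{t+1}-|\nu|_t)^p\bigr]<\infty.
\]

Let $E$ be the real spectral subspace of $A$ for the eigenvalues with nonnegative real part. For $J\subset\{1,\dots,n\}$ define
\[
N_j=\{x\in E: c_j\cdot e^{At}x=0\text{ for all }t\},\qquad
U_J=E\cap\bigcap_{j\notin J}N_j,\qquad C_J=\frac12\sum_{j\in J}\mu_j^2 .
\]
The subspace $U_J$ is $A$-invariant, and only sensors in $J$ can see it. Let $\lambda^J_1\ge\lambda_2^J\ge\dots$ be the real parts of the eigenvalues of $A|_{U_J}$, with algebraic multiplicity. Our criterion is
\begin{equation}\label{eq:H}\tag{H$_p$}
\Bigl(1+\frac pk\Bigr)\sum_{i=1}^k\lambda_i^J<C_J\qquad\text{for all $J$ and all }1\le k\le\dim U_J .
\end{equation}
For $J=\emptyset$ it says that $U_\emptyset=\{0\}$, which is detectability.

\begin{remark}
Every bounded, nonconstant, nondecreasing sensor satisfies (iii) after a known drift is subtracted from $Y^j$. A constant noise intensity in the $j$-th observation can be absorbed into $\mu_j$.
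\end{remark}

\section{Necessary conditions}\label{sec:nec}

Fix a control, a set $J$, a nonzero $A$-invariant subspace $U\subset U_J$, and a time $s\ge0$. We argue conditionally on $\mathcal F_s$. Let $\PP^\circ$ be the Girsanov transform of $\PP$ under which, after time $s$, $Y^j$ has drift $h_j(X)$ for $j\notin J$ and no drift for $j\in J$. Let $W^U$ be the orthogonal projection of $W_{s+\cdot}-W_s$ onto $\sigma^{-1}U$, and write
\[
X_{s+t}=\Gamma_t+D_t,\qquad \Gamma_t=\int_0^te^{A(t-r)}\sigma\,\dd W^U_r\in U .
\]
Under $\PP$, the pair $(D,Y)$ is independent of $W^U$. Since $h_j(X_{s+t})=h_j(D_t)$ for $j\notin J$, the density of $\PP^\circ$ depends only on $(D,Y)$. Hence, under $\PP^\circ$, $W^U$ is still a Brownian motion independent of $D$.

\begin{proposition}\label{pr:tight}
If $U_J\ne\{0\}$ and $\tr(A|_{U_J})\ge C_J$, no control is $0$-stabilizing. If $U_\emptyset\neq\{0\}$, then $\tP(\|X_t\|\le R)\to0$ for every control and every $R$.
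\end{proposition}

\begin{proof}
Take $s=0$ and $U=U_J$. If $J=\emptyset$, then $\PP^\circ=\tP$ and the Gaussian vector $\Gamma_t$ has variance at least $ct$ in some direction. This proves the second claim.

For the first claim, give $U$ the Euclidean norm $|\cdot|$ for which $\sigma W^U$ is standard. Let $\Pi$ be a linear projection onto $U$ and put $\psi(x)=\Pi x/(1+|\Pi x|^2)^{1/2}$. The divergence $\phi$ of $\psi$ along $U$ is bounded, continuous and strictly positive. Let $\mathcal E$ be the stochastic exponential of $\eps\int_1^\cdot\psi(X_r)\cdot\sigma\,\dd W^U_r$.

Given $D$, weighting $\PP^\circ$ by $\mathcal E_t$ adds the drift $\eps\psi(\Gamma+D)$ to $\Gamma$ on $[1,t]$. For a fixed path of the new Brownian motion, $\Gamma_1\mapsto\Gamma_t$ is then a diffeomorphism of $U$ with Jacobian
\[
\mathcal D_t=\exp\Bigl\{(t-1)\tr(A|_U)+\eps\int_1^t\phi(X_r)\,\dd r\Bigr\}.
\]
Since $\Gamma_1$ has a bounded density, a change of variables gives $\EE^\circ[\mathcal E_t\mathcal D_t\mathbf 1_{\|X_t\|\le R}]\le K_R$. Moreover $\log(\dd\tP/\dd\PP^\circ)\le\sum_{j\in J}\int_0^th_j(X)\,\dd B^j+C_Jt$. Therefore
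\[
\tE\Bigl[\exp\Bigl\{\eps\int_1^t\phi(X_r)\,\dd r-\frac{\eps^2t}2+N_t\Bigr\}\mathbf 1_{\|X_t\|\le R}\Bigr]\le K_R,
\]
where $N$ is a $\tP$-martingale with $\langle N\rangle_t\le Kt$.

If the laws of $X_t$ are tight, there are $c,c'>0$ with $\tP(\int_1^t\phi(X_r)\,\dd r\ge ct)\ge3c'$ for large $t$. Take $\eps=c$, and $R$ with $\sup_t\tP(\|X_t\|>R)\le c'$. As $N_t/t\to0$ in probability, the left-hand side is eventually at least $c'e^{c^2t/4}$, a contradiction.
\end{proof}

Let $E^+$ be the spectral subspace for the eigenvalues with positive real part, and let $X^+$ be the spectral projection of $X$ onto it.

\begin{proposition}\label{pr:moment}
Let $p>0$ and $J\ne\emptyset$. Suppose that $(1+p/k)\sum_{i\le k}\lambda_i^J\ge C_J$ for some $k$, with strict inequality if $p>2$. Then every control satisfies
\[
\lim_{T\to\infty}\frac1T\int_0^T\tE\|X_t^+\|^p\,\dd t=\infty .
\]
\end{proposition}

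\begin{proof}
Decreasing $k$ if necessary, we may assume $\lambda_k^J>0$. Put $U=U_J\cap E^+$, $\Lambda=\sum_{i\le k}\lambda^J_i$ and $\alpha=k/(k+p)$, so that $\Lambda\ge\alpha C_J$. By Weyl's inequality, the $k$ largest singular values of $e^{At}|_U$ have product at least $e^{\Lambda t}$. Projecting $e^{A(t-1)}\Gamma_1$ onto the corresponding directions, we get
\begin{equation}\label{eq:ball}
\PP^\circ(\|X_{s+t}^+\|\le y)\le Ky^ke^{-\Lambda t},\qquad y>0,\ t\ge1 .
\end{equation}
All constants are deterministic and independent of $s$.

Let $\QQ$ be defined like $\PP^\circ$, but with drift $\alpha h_j(X)$ for $j\in J$. Put $H=\frac12\sum_{j\in J}\int_s^{s+t}h_j(X_r)^2\,\dd r\le C_Jt$. On $\mathcal F_{s+t}$ we have
\[
\mathcal L:=\frac{\dd\QQ}{\dd\PP^\circ}=e^{\alpha N+\alpha^2H},\qquad
\frac{\dd\tP}{\dd\QQ}=e^{(1-\alpha)N-(1-\alpha)^2H}=(\mathcal Le^{-\alpha H})^{p/k},
\]
where $N$ is the terminal value of a $\QQ$-martingale with bracket $2H$. Choose $K_1$ with $\QQ(|N|>K_1\sqrt t)\le1/4$, and consider the event
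\[
\bigl\{|N|\le K_1\sqrt t,\quad \|X^+_{s+t}\|^k\mathcal Le^{-\alpha H}\le\eps t^{-1/2}e^{(\Lambda-\alpha C_J)t}\bigr\}.
\]
Split it according to $\lfloor N\rfloor$ and $l=\lfloor C_Jt-H\rfloor$. On each piece $\mathcal L$ is constant up to a bounded factor, so by \eqref{eq:ball} the piece has $\QQ$-probability at most $K\eps t^{-1/2}e^{-\alpha l}$. The whole event thus has probability at most $K\eps\le1/4$, for a suitable fixed $\eps$.

Since $\Lambda>\alpha^2C_J$, H\"older's inequality and \eqref{eq:ball} also give $\QQ(\|X^+_{s+t}\|\le R)\le K_Re^{-ct}$. Choose $t_0=t_0(R)\ge1$ with $\sum_{l\ge1}K_Re^{-clt_0}\le1/4$. Combining the three bounds at $t=it_0$, we obtain
\[
\tE\bigl[\|X^+_{s+it_0}\|^p\mathbf 1_{\{\|X^+_{s+lt_0}\|>R,\ l=1,\dots,i\}}\bigm|\mathcal F_s\bigr]\ge a_i:=c\bigl((it_0)^{-1/2}e^{(\Lambda-\alpha C_J)it_0}\bigr)^{p/k}.
\]
Our hypotheses imply $\sum_ia_i=\infty$. Decomposing according to the last of the times $t-it_0$ at which $\|X^+\|\le R$, we find
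\[
\tE\|X_t^+\|^p\ge\sum_{1\le i\le t/t_0}a_i\,\tP(\|X^+_{t-it_0}\|\le R).
\]
Suppose that the averages in the statement are at most $K_2$ along a sequence $T\to\infty$, and take $R^p=2K_2$. Averaging the last inequality and using Markov's inequality gives $K_2\ge\frac12\sum_ia_i$, which is impossible.
\end{proof}

\section{Construction of stabilizing controls}\label{sec:suf}

In this section we fix $p>0$ and assume \eqref{eq:H} together with
\begin{equation}\label{eq:S}\tag{S$_p$}
2p\lambda_1^J<C_J\qquad\text{whenever }U_J\ne\{0\}.
\end{equation}
For $p\le1$, \eqref{eq:S} follows from the case $k=1$ of \eqref{eq:H}. We assume $E\ne\{0\}$, since otherwise no control is needed. We also discard the sensors with $c_j\perp E$, which preserves both conditions.

For $x\in E$ let $\|x\|_j=\dist(x,N_j)$, and let $\diam_j$ be the diameter for this seminorm. By equivalence of norms on $E/U_J$,
\begin{equation}\label{eq:dist}
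\dist(x,U_J)\le K\max_{j\notin J}\|x\|_j,\qquad\text{and in particular}\quad\|x\|\le K\max_j\|x\|_j .
\end{equation}
Choose $\gamma,\beta\in(0,1/10)$ so small that the numbers $\bar\lambda_i^J=\lambda_i^J+\gamma$ satisfy, for all $J$ and $k$,
\begin{equation}\label{eq:margin}
\frac pk\sum_{i\le k}\bar\lambda^J_i\le\Bigl(\frac p{k+p}-\beta\Bigr)C_J,\qquad 2p\bar\lambda_1^J\le(1-10\beta)C_J .
\end{equation}
Here $\bar\lambda_1^J:=0$ if $U_J=\{0\}$. Put $Z_t=e^{\gamma t}e^{At}|_E$ and fix an integer $b\ge\|A\|+1$. Both $Z_t$ and $e^{At}$ change $\|\cdot\|$ and $\|\cdot\|_j$ by a factor of at most $e^{b|t|}$.

\subsection{The case of ideal sensors and a noiseless signal}

Let $T=L^2$ with $L$ a large integer. Let $\cB$ and $\cB'$ be the closed centred balls in $E$ of radii $e^{bT}$ and $e^{7bT}$. A \emph{prior} is a function $\rho_0\ge0$ on $\cB'$ with $\int(1+\|x\|^{2p})\rho_0(x)\,\dd x\le1$. A \emph{threshold process} is a $(\mathcal Y_t)$-progressive process $q$ with values in $[-e^{3bT},e^{3bT}]^n$. To these we associate the sensors $h_t^j(x)=\mu_j\sgn(c_j\cdot Z_tx-q^j_t)$ and the unnormalized filter of the initial point,
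\[
\rho_t(\dd x)=\exp\Bigl\{\int_0^th_r(x)\cdot\dd Y_r-\frac12\int_0^t\|h_r(x)\|^2\,\dd r\Bigr\}\rho_0(x)\,\dd x .
\]
Let $\Sigma_j$ be the finite set of sign functions given by Lemma~\ref{lem}(iii).

\begin{theorem}\label{th:loc}
Assume \eqref{eq:H} and \eqref{eq:S}. For every prior and every $\eps_1>0$ there are a threshold process and an event $G\in\mathcal Y_T$, with $\PP(G)\ge1-\eps_1$, on which
\begin{gather}
\int_{\cB}\int_{\cB'}\|Z_T(x-x')\|^{2p}\,\rho_T(\dd x')\,\rho_T(\dd x)\le e^{o(T)},\label{eq:pair}\\
\rho_T(\cB)\le\exp\Bigl\{o(T)-\sum_{j\in J}\mu_j\int_0^T\varsigma_j\,\dd Y^j\Bigr\}\quad\text{for all $J$ and all }\varsigma_j\in\Sigma_j.\label{eq:mass}
\end{gather}
The terms $o(T)$ are deterministic and do not depend on the prior or on $\eps_1$.
\end{theorem}

\begin{proof}
We may assume $\rho_0(\cB)>0$. The objects of Steps 1 and 2 are defined for any threshold process. At each time they depend only on the past of $q$ and $Y$.

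\step{1}{Partitions}
Call $0,L,2L,\dots,T$ the \emph{grid times}. Let $\cP_0$ be the partition of $\cB'$ by the value of $\lceil\log^+\|x\|\rceil$. For a grid time $s>0$, let $d_j(s,x)$ be the least integer $k\ge0$ for which the set
\[
\{t\in[s-L,s]:|c_j\cdot Z_tx-q_t^j|\le e^k\}
\]
has measure at least $\beta L$. We obtain $\cP_s$ by refining $\cP_{s-L}$ according to two data for each $j$. The first is $d_j(s,x)$. The second is the cube of side $e^{d_j(s,x)+bL}$ in $E/N_j$ that contains the image of $Z_sx$. The elements of $\cP_s$ of positive prior mass are called \emph{classes}.

The function $d_j(s,\cdot)$ takes at most $KT$ values. If $d_j(s,x)=k$, the set displayed above has measure at least $\beta$ in one of $L$ unit intervals. By Lemma~\ref{lem}(ii), at most $KL$ cubes occur for each $k$. Hence
\begin{equation}\label{eq:classes}
\#\cP_T\le e^{KL\log T}.
\end{equation}
Furthermore, the minimality of $d_j$ gives the following property, for large $L$.
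\begin{itemize}
\item[(F)] Let $x\in S\in\cP_s$ and $\diam_jZ_sS>e^{2bL}$. Then $|c_j\cdot Z_tx-q^j_t|\ge e^{-2bL}\diam_jZ_sS$ for all $t\in[s-L,s]$ outside a set of measure at most $\beta L$.
\end{itemize}

\step{2}{Tests}
A \emph{test} consists of an adapted measure $\chi_t$ on $\cB'$ and deterministic functions $\varsigma_1,\dots,\varsigma_n$. Tests of the first kind have $\chi_t=\rho_t(\cdot\mid\cB)$ and $\varsigma_j\in\Sigma_j\cup\{0\}$.

Tests of the second kind have $\varsigma_j=0$ and are specified by:
\begin{itemize}
\item grid times $s<s'$, and classes $S,S'\in\cP_s$ with $S\subset\cB$;
\item two sets of sensors $I,H$, and an exponent $\alpha\in\{\beta\}\cup\{k/(k+p):1\le k\le m\}$;
\item integers $v,v',v''\in[0,10bT]$;
\item for each $j\notin I$, a point $y_j$ equal to the $\rho_0$-barycentre of $S$ or of $S'$.
\end{itemize}
Define the tube
\[
\mathcal T=\{x:\|Z_{s'}(x-y_j)\|_j\le e^{v''}\text{ for all }j\notin I\}.
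\]
Partition $S\cap\mathcal T$ according to the cube of side $e^v$ containing $Z_sx$ and the cube of side $e^{v'}$ containing $Z_{s'}x$. Let $\cQ$ be the family of cells of positive mass, and define $\cQ'$ likewise from $S'$. We also admit the trivial choice $\cQ=\{S\}$, $\cQ'=\{S'\}$. These families are known at time $s$. For $t\in[s,s']$ and a cell $P$, put
\[
m_P^j(t)=\rho_t(h^j_t\mid P),\qquad \theta_P(t)=\frac12\sum_{j\in H}\int_s^tm_P^j(r)^2\,\dd r,\qquad F_t=\sum_{P\in\cQ}\bigl(\rho_t(P)e^{\theta_P(t)}\bigr)^\alpha .
\]
Let $\pi_t(P)$ be the share of $P$ in the sum $F_t$, and let $\chi_t^{\cQ}=\sum_P\pi_t(P)\rho_t(\cdot\mid P)$. The test is $\chi_t=\chi_t^{\cQ}+\chi_t^{\cQ'}$ on $[s,s')$ and zero elsewhere.

We label the classes by their rank in a fixed ordering of the data of Step~1. We set $\chi=0$ if a label is unused or inadmissible, or if a family is empty. By \eqref{eq:classes}, the tests are then indexed by a deterministic set of cardinality $\mathcal N\le e^{KL\log T}$.

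\step{3}{Choice of the thresholds}
For a test $e$ put $f_e^j(t)=\chi^e_t(h_t^j)+\mu_j\varsigma^e_j(t)$, so that $|f^j_e|\le2\mu_j$. Let $w_e^j$ be the stochastic exponential of $T^{-1/4}\int f_e^j\,\dd Y^j$. Let $1/\Delta$ be an integer and put $\underline t=\Delta\lfloor t/\Delta\rfloor$. Recursively, define $q_t^j$ as the smallest zero in $[-e^{3bT},e^{3bT}]$ of
\[
y\longmapsto\sum_ew_e^j(\underline t)\Bigl[\int\sgn(c_j\cdot Z_tx-y)\,\chi^e_{\underline t}(\dd x)+\varsigma_j^e(t)\Bigr].
\]
This function is continuous, because the measures have densities. Each nonzero test contains a probability measure on $\cB$, which contributes $+1$ at the left endpoint and $-1$ at the right one. The rest of its bracket lies in $[-1,1]$. A zero therefore exists.

Between grid times, the logarithms of the weights, and of the densities of the probability measures composing the tests, are It\^o processes with bounded coefficients. The bounds do not depend on $q$. Consequently $w^j_e(t)-w^j_e(\underline t)$ and $\|\chi^e_t-\chi^e_{\underline t}\|_{\mathrm{TV}}$ are $O(\sqrt\Delta)$ in $L^4(\PP)$, for fixed $T$. It follows that $\sum_ew_e^jf_e^j\to0$ in $L^2(\dd t\otimes\dd\PP)$ as $\Delta\to0$. Hence the martingale $\sum_ew^j_e$ has terminal value tending to $\mathcal N$ in $L^2$.

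Fix $\Delta$ so small that $G=\{\sum_ew^j_e(T)\le2\mathcal N\text{ for all }j\}$ has probability at least $1-\eps_1$. On $G$,
\begin{equation}\label{eq:regret}
\int_0^Tf_e^j\,\dd Y^j\le T^{1/4}\log(2\mathcal N)+2\mu_j^2T^{3/4}=o(T)\qquad\text{for all $e$ and $j$.}
\end{equation}
We have $\dd\log\rho_t(P)=m_P\cdot\dd Y-\frac12\|m_P\|^2\,\dd t$. With $P=\cB$, the tests of the first kind give \eqref{eq:mass}. For a test of the second kind, It\^o's formula gives
\[
\frac1\alpha\,\dd\log F_t=\chi_t^{\cQ}(h_t)\cdot\dd Y_t+\frac12\sum_j\Bigl[\alpha\operatorname{Var}_{\pi_t}(m^j)-\mathbf 1_{j\notin H}\,\pi_t\bigl((m^j)^2\bigr)\Bigr]\dd t,
\]
and the drift is at most $\alpha C_H$. By H\"older's inequality, $F_s^{1/\alpha}\le(\#\cQ)^{1/\alpha-1}\rho_s(S)$. Since $\alpha<1$, we also have $\sum_P\rho_{s'}(P)e^{\theta_P}\le F_{s'}^{1/\alpha}$, where $\theta_P=\theta_P(s')$. The same holds for $\cQ'$. So \eqref{eq:regret} yields, on $G$ minus a null set which we remove,
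\begin{equation}\label{eq:key}
\sum_{P\in\cQ,\,P'\in\cQ'}\rho_{s'}(P)\rho_{s'}(P')\,e^{\theta_P+\theta_{P'}}
\le\rho_s(S)\rho_s(S')\,(\#\cQ\,\#\cQ')^{\frac1\alpha-1}e^{2\alpha C_H(s'-s)+o(T)} .
\end{equation}
The remainder of the proof is deterministic.

\step{4}{Scaling limit}
Suppose that \eqref{eq:pair} fails. By \eqref{eq:classes}, there are then $\eps_0>0$ and a sequence $T\to\infty$, with corresponding priors, points of $G$, and classes $S_T\subset\cB$ and $S_T'$ in $\cP_T$, such that
\begin{equation}\label{eq:contra}
\rho_T(S_T)\rho_T(S'_T)\bigl(\diam Z_T(S_T\cup S'_T)\bigr)^{2p}\ge e^{\eps_0T}.
\end{equation}
Let $S_s,S'_s\in\cP_s$ be the classes containing $S_T,S_T'$. For $\tau\in[0,1]$ and $s=s(\tau)=L\lfloor\tau L\rfloor$, consider $1/T$ times each of
\[
\log^+\diam_jZ_sS_s,\quad\log^+\diam_jZ_sS'_s,\quad\log^+\diam_jZ_s(S_s\cup S'_s),\quad\log\bigl(\rho_s(S_s)\rho_s(S'_s)\bigr).
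\]
The first three functions of $\tau$ are uniformly bounded, and they become nonincreasing when $bs/T$ is subtracted. The last one is nonincreasing up to $o(1)$, by \eqref{eq:key} for the trivial families and $H=\emptyset$. It is then uniformly bounded by \eqref{eq:contra}.

By Helly's theorem, along a subsequence these functions converge at every $\tau$. Call the limits $r_j,r_j',u_j$ and $\mathsf m$, and put $u=\max_ju_j$. Then $r_j,r'_j\le u_j\le u$, and both $\mathsf m$ and $u-b\tau$ are nonincreasing.

Let $\Psi=\mathsf m+2pu$. The moment bound on the prior and the definition of $\cP_0$ give $\Psi(0)\le0$. By \eqref{eq:contra} and \eqref{eq:dist}, $\Psi(1)\ge\eps_0$. Since $\Psi-2pb\tau$ is nonincreasing, $\Psi(1)-\Psi(0)\le\int_0^1\dot\Psi$. We therefore reach a contradiction once we show that
\begin{equation}\label{eq:diff}
\dot{\mathsf m}(\tau)\le-2p\kappa,\qquad\kappa:=\dot u(\tau),
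\end{equation}
at every $\tau\in(0,1)$ where all the limit functions, including $u$, are differentiable.

\step{5}{Proof of the differential inequality}
We may assume $\kappa>0$, so that $u_*:=u(\tau)>0$. Put
\[
J=\{j:u_j(\tau)=u_*\},\qquad I=\{j:r_j(\tau)=r_j'(\tau)=u_*\}\subset J .
\]
Any of the functions $r_j,r'_j,u_j,u$ that equals $u_*$ at $\tau$ touches $u$ from below, and so has derivative $\kappa$ there. Fix $\eps>0$, and then take $\ell>0$ so small that:
\begin{itemize}
\item on $[\tau,\tau+\ell]$, these touching functions stay within $\eps\ell$ of their common tangent line;
\item the other functions among $r_j,r_j',u_j$ are at most $u_*-3b\ell$ at $\tau$;
\item $2\eps\ell<\min(u_*,1)$.
\end{itemize}
Use the tests with $s=s(\tau)$, $s'=s(\tau+\ell)$, $S=S_s$, $S'=S'_s$, the set $I$ above, and
\[
v=\lfloor T(u_*-2\eps\ell)\rfloor,\quad v'=\lfloor T(u_*+\kappa\ell-2\eps\ell)\rfloor,\quad v''=\lfloor T(u_*+\kappa\ell+2\eps\ell)\rfloor .
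\]
For $j\notin I$, let $y_j$ be the barycentre of $S_s$ if $r_j(\tau)<u_*$, and that of $S'_s$ otherwise. We establish three facts for large $T$.

\smallskip\noindent\emph{(a) The tube contains $S_{s'}\cup S'_{s'}$.}
Suppose that $y_j$ is the barycentre of $S_s$, the other case being symmetric. Pick $x_0\in S_{s'}$. For $x\in S_{s'}\cup S'_{s'}$ we have
\[
\|Z_{s'}(x-x_0)\|_j\le e^{T(u_*+\kappa\ell+\eps\ell)+o(T)},\qquad\|Z_{s'}(x_0-y_j)\|_j\le e^{T(u_*-2b\ell)+o(T)},
\]
and the sum is at most $e^{v''}$.

\smallskip\noindent\emph{(b) With $\mathsf h=\sum_i(\bar\lambda_i^I-\kappa)^+$, both $\#\cQ$ and $\#\cQ'$ are at most $e^{\ell T(\mathsf h+K\eps)+o(T)}$.}
Decompose $E=\bigoplus E_\lambda$ according to the real parts $\lambda$ of the eigenvalues of $A+\gamma$. Then $U_I=\bigoplus(U_I\cap E_\lambda)$, and
\begin{equation}\label{eq:growth}
\|Z_tx\|=e^{\lambda t+O(\log T)}\|x\|,\qquad x\in E_\lambda,\ |t|\le T .
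\end{equation}
The set $Z_sS$ has diameter at most $e^{Tu_*+o(T)}$, so it meets at most $e^{K\eps\ell T+o(T)}$ cubes of side $e^v$. Now let $y$ be a difference of two points of $Z_{s'}(S\cap\mathcal T)$. Its component in $E_\lambda$ has norm at most $e^{T(u_*+\lambda\ell)+o(T)}$. By \eqref{eq:dist}, that component is within $Ke^{v''}$ of $U_I\cap E_\lambda$. In counting cubes of side $e^{v'}$, each dimension of $U_I\cap E_\lambda$ thus contributes a factor $e^{\ell T((\lambda-\kappa)^++4\eps)+o(T)}$. Every other dimension contributes $e^{4\eps\ell T+o(T)}$. The same applies to $S'$.

\smallskip\noindent\emph{(c) Suppose that $P\in\cQ$ meets $S_{s'}$ and $P'\in\cQ'$ meets $S'_{s'}$. If $r_j(\tau)=u_*$, then $|m_P^j|=\mu_j$ on a proportion at least $1-\beta$ of $[s,s']$, and likewise for $r_j'$ and $P'$. For every $j\in J$, we have $\max(|m_P^j|,|m^j_{P'}|)=\mu_j$ on such a proportion.}

Let $\bar v(t)$ be the affine function with $\bar v(s)=v$ and $\bar v(s')=v'$. Applying \eqref{eq:growth} to each component gives $\diam Z_tP\le e^{\bar v(t)+o(T)}$ on $[s,s']$. If $r_j(\tau)=u_*$, then
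\[
\log\diam_jZ_tS_t\ge\bar v(t)+\eps\ell T-o(T)
\]
at all grid times $t\in[s,s']$. The bound is uniform in $t$: it holds on any finite mesh of $[\tau,\tau+\ell]$ by pointwise convergence, and the left-hand side increases at rate at most $b$. Apply (F) to a point of $P\cap S_{s'}$. On a proportion $1-\beta$ of the times, the output of that point is farther from $q^j_t$ than $\|c_j\|\diam Z_tP$. At those times $h_t^j$ is constant on $P$. This proves the first assertion.

It remains to consider $j\in J$ with $r_j(\tau),r'_j(\tau)<u_*$. Pick $x\in S$ and $x'\in S'$. Throughout $[s,s']$ we have $\|Z_t(x-x')\|_j\ge e^{T(u_*-b\ell)-o(T)}$, whereas $Z_tS$ and $Z_tS'$ have $j$-diameters at most $e^{T(u_*-2b\ell)+o(T)}$. By Lemma~\ref{lem}(i), the intervals spanned by $c_j\cdot Z_tS$ and $c_j\cdot Z_tS'$ are disjoint on a proportion $1-\beta$ of the times. The threshold then misses at least one of them. This proves (c).

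\smallskip
We now insert (a)--(c) into \eqref{eq:key} and let $T\to\infty$. Write $\mathsf d=(\mathsf m(\tau+\ell)-\mathsf m(\tau))/\ell$.

Suppose first that $\mathsf h>0$. Let $k$ be the number of $\bar\lambda^I_i$ exceeding $\kappa$, and take $H=I$ and $\alpha=k/(k+p)$. By \eqref{eq:margin},
\[
\mathsf d\le2\Bigl[\frac pk\Bigl(\sum_{i\le k}\bar\lambda_i^I-k\kappa+K\eps\Bigr)+\frac k{k+p}C_I-(1-\beta)C_I\Bigr]\le-2p\kappa+K\eps .
\]

Suppose next that $\mathsf h=0$. Taking $H=J$ and $\alpha=\beta$, we get
\[
\mathsf d\le K\eps+2\beta C_J-(1-\beta)C_J\le-2p\bar\lambda_1^J+K\eps .
\]
By \eqref{eq:dist}, a difference of two points of $Z_s(S\cup S')$ is the sum of a vector of $U_J$ of norm at most $e^{Tu_*+o(T)}$ and a vector of norm at most $e^{T(u_*-3b\ell)+o(T)}$. Hence $u(\tau+\ell)\le u_*+\bar\lambda^J_1\ell$ for all small $\ell$, that is, $\kappa\le\bar\lambda_1^J$. So again $\mathsf d\le-2p\kappa+K\eps$.

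Letting $\ell\to0$ and then $\eps\to0$ proves \eqref{eq:diff}.
\end{proof}

\subsection{The case of perturbed sensors}

We next turn Theorem~\ref{th:loc} into a contraction estimate that tolerates small errors and arbitrarily distant initial points. It involves the function
\[
V(x,\delta)=\delta^p+\delta^{-p}\|x\|^{2p},\qquad x\in E,\ \delta>0,
\]
which is homogeneous of degree $p$ and dominates $\delta^p$ and $\|x\|^p$.

A \emph{plan} on $[0,T]$ is a triple $(q,z,\delta)$ of Borel functionals of the path of $Y$. The first is a nonanticipative threshold process that takes finitely many values and is constant on the intervals of a deterministic finite partition. The other two take values in $E$ and $(0,\infty)$, with $z$, $\delta$ and $1/\delta$ bounded. Put $\varphi_j(t,x)=c_j\cdot e^{At}x-q_t^j$.

An \emph{$\eps$-experiment at $x\in E$} is a law under which $\dd Y=a_t\,\dd t+\dd B_t$, where $B$ is a Brownian motion and the nonanticipative drift satisfies $|a^j_t|\le\mu_j$ and
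\[
|a_t^j-\mu_j\sgn\varphi_j(t,x)|\le\eps\qquad\text{whenever }|\varphi_j(t,x)|\ge\eps(1+\|x\|).
\]
The \emph{loss} is $V(e^{AT}x-z,\delta)$. Its expectation in the $0$-experiment is denoted by $R_0(x)$.

\begin{proposition}\label{pr:plan}
Assume \eqref{eq:H} and \eqref{eq:S}, and let $\vartheta>0$. There are $T,\eps>0$ and finitely many plans, each with a Borel function $R$, such that:
\begin{enumerate}
\item[(i)] the expected loss in every $\eps$-experiment at $x$ is at most $R(x)$;
\item[(ii)] for every finite measure $\zeta$ on $E$, one of the plans and some $y\in E$ with $\|y\|\le1$ satisfy
\[
\int R(x+y)\,\zeta(\dd x)\le\vartheta\int(1+\|x\|^{2p})\,\zeta(\dd x).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\step{1}{A plan for a given prior}
Apply Theorem~\ref{th:loc} and put $M=\rho_T(\cB)$. On $G$ let $\bar\delta=\min(M^{-1/p},e^{2bT})$, which is bounded below by \eqref{eq:mass} with $J=\emptyset$. If $\bar\delta<e^{2bT}$, let $\bar z$ be a measurable minimizer over $Z_T\cB$ of $\int\|Z_Tx-\bar z\|^{2p}\rho_T(\dd x)$. By \eqref{eq:pair}, the minimum is at most $e^{o(T)}/M$. If $\bar\delta=e^{2bT}$, let $\bar z=0$. Outside $G$ let $(\bar z,\bar\delta)=(0,1)$.

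By the Cauchy--Schwarz inequality, $G^c$ has probability at most $e^{KT}\sqrt{\eps_1}$ under any drift bounded by the $\mu_j$. We take $\eps_1$ so small that, under any such drift, $G^c$ contributes at most $1+\|x\|^{2p}$ to the expectation of $V(Z_Tx-\bar z,\bar\delta)$.

On $G$ we have $\bar\delta^pM\le1$, and therefore
\[
\int V(Z_Tx-\bar z,\bar\delta)\,\rho_T(\dd x)\le1+e^{2pbT}\rho_T(\cB'\setminus\cB)+e^{o(T)}+\int\|x\|^{2p}\rho_T(\dd x).
\]
Since $\EE\rho_T=\rho_0$, the right-hand side has expectation at most $e^{o(T)}$.

Set $(z,\delta)=e^{-\gamma T}(\bar z,\bar\delta)$. Approximate $e^{-\gamma t}q_t$ in $\dd t\otimes\dd\PP$-measure by thresholds of the kind allowed in a plan, keeping the functionals $z,\delta,M$ and the event $G$ unchanged. The image of $\rho_0$ under $x\mapsto c_j\cdot e^{At}x$ has no atoms, so the likelihoods converge in $L^1(\rho_0\,\dd x\otimes\dd\PP)$. The loss is bounded on $\cB'$. We thus obtain a plan with
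\begin{equation}\label{eq:bayes}
\int R_0(x)\rho_0(x)\,\dd x\le e^{-p\gamma T+o(T)} .
\end{equation}

\step{2}{Distant points}
Let $\|x\|\ge e^{6bT}$ and $J=\{j:\|x\|_j\ge e^{-bT}\|x\|\}$. By \eqref{eq:dist}, $x$ is within $Ke^{-bT}\|x\|$ of $U_J$. As $\|\bar z\|\le\|x\|$, it follows that
\[
\|Z_Tx-\bar z\|\le e^{\bar\lambda_1^JT+o(T)}\|x\| .
\]
For $j\in J$, Lemma~\ref{lem}(i) gives $|c_j\cdot e^{At}x|\ge ce^{-2bT}\|x\|\ge2e^{3bT}$ outside a set of times of measure $\beta T$. Choose $\varsigma_j\in\Sigma_j$ equal to $\sgn(c_j\cdot e^{At}x)$ outside another such set. If $\eps$ is small enough, depending only on $T$, every $\eps$-experiment at $x$ has $\int_0^T\varsigma_ja^j\,\dd t\ge(1-5\beta)\mu_jT$. By \eqref{eq:mass}, the expectation of $M\mathbf 1_G$ is then at most
\[
\exp\{-2(1-5\beta)C_JT+C_JT+o(T)\}=e^{-(1-10\beta)C_JT+o(T)} .
\]
On $G$ we have $\bar\delta^{-p}\le M+e^{-2pbT}$ and $\bar\delta^p\le\|x\|^{2p}$. By \eqref{eq:margin}, the expected loss is at most $e^{-p\gamma T+o(T)}\|x\|^{2p}$. We take this bound as $R(x)$ for such $x$.

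\step{3}{Compactness}
We may normalize $\int(1+\|x\|^{2p})\,\dd\zeta=1$. Restrict $\zeta$ to the ball of radius $e^{6bT}+1$ and convolve it with the uniform law on the unit ball. After division by a constant depending only on $p$, the result is a prior. These priors are uniformly bounded and lie in a set of priors that is compact in $L^1$. For each plan, $R_0$ is bounded on $\cB'$. Hence finitely many plans suffice to achieve \eqref{eq:bayes}, with twice the right-hand side, on the whole compact set.

Fix one of these plans and let $\|x\|<e^{6bT}$. Let $\omega_\eps(x)$ be the measure of the set of times at which some $c_j\cdot e^{At}x$ lies within $\eps(1+\|x\|)$ of one of the finitely many threshold values. By Girsanov's theorem and Pinsker's inequality, (i) holds with
\[
R(x)=R_0(x)+K_T\bigl(\eps^2+\omega_\eps(x)\bigr)^{1/2}.
\]
By Fubini's theorem, $\omega_\eps(x)\to0$ for almost every $x$ as $\eps\to0$. So, for small $\eps$ and the appropriate plan, the average of $\int R(x+y)\,\zeta(\dd x)$ over $\|y\|\le1$ is at most $e^{-p\gamma T+o(T)}$. This is below $\vartheta$ if $T$ was chosen large enough, and (ii) follows.
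\end{proof}

\subsection{The controlled system}

\begin{theorem}\label{th:suff}
Let $p>0$. Assume \eqref{eq:H}, \eqref{eq:S} and $\EE\|X_{0^-}\|^{2p}<\infty$. Then a $p$-stabilizing control exists. Its jump times lie in a deterministic locally finite set, and each $|\nu|_t$ is bounded by a constant.
\end{theorem}

\begin{proof}
There is $K_p$ such that
\begin{equation}\label{eq:V}
V(x+x',1+\delta)\le K_p\bigl(V(x,\delta)+1+\|x'\|^{2p}\bigr).
\end{equation}
Apply Proposition~\ref{pr:plan} with $\vartheta=1/(2K_p)$. Choose $e_j\in\R^m$ with $c_i\cdot e_j=\mathbf 1_{i=j}$, and let $\Pi$ be the spectral projection onto $E$.

We define the control on the blocks $[kT,(k+1)T]$ in turn. Block $k$ starts from a state $\bar X_k$ and a $\mathcal Y_{kT}$-measurable scale $\delta_k\ge1$, with $\bar X_0=X_{0^-}$ and $\delta_0=1$. Put $x_k=\Pi\bar X_k/\delta_k$ and $V_k=V(\Pi\bar X_k,\delta_k)$. Select a plan and a vector $y$ for the deterministic measure $\zeta=\tE[\delta_k^p\mathbf 1_{x_k\in\,\cdot\,}]$. Then
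\begin{equation}\label{eq:choice}
\tE[\delta_k^pR(x_k+y)]\le\vartheta\,\tE V_k .
\end{equation}
Run the plan on $Y_{kT+\cdot}-Y_{kT}$, and set
\[
o_t=\delta_k\sum_j(q_t^j-c_j\cdot e^{At}y)\,e_j,\qquad \hat z=\delta_k(z-e^{AT}y),\qquad\delta_{k+1}=1+\delta_k\delta .
\]
The control jumps by $-o_0$ at the start of the block and satisfies $\dd\nu=-\dd o_t+Ao_t\,\dd t$ inside it. At the end it jumps by $o_{T^-}-\hat z$, which produces $\bar X_{k+1}$. The two jumps at a common endpoint of consecutive blocks are added. The block uses at most $K\delta_k$ units of fuel, and $\delta_{k+1}\le K\delta_k$. This proves the last sentence of the theorem.

Let $\xi_t=e^{At}(1-\Pi)\bar X_k+\int_0^te^{A(t-r)}\sigma\,\dd W_{kT+r}$. By construction,
\begin{align*}
c_j\cdot X_{kT+t}&=\delta_k\varphi_j(t,x_k+y)+c_j\cdot\xi_t,\qquad 0\le t<T,\\
\Pi\bar X_{k+1}&=\delta_k\bigl(e^{AT}(x_k+y)-z\bigr)+\Pi\xi_T .
\end{align*}
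Since $\hat z\in E$, the component $(1-\Pi)\bar X_k$ is that of the uncontrolled signal. Hence $\xi^*_k=1+\sup_{t\le T}\|\xi_t\|$ has $2p$-th moment bounded in $k$.

Condition on $\mathcal F_{kT}$ and on $W$. Suppose that $\delta_k(1+\|x_k\|)\ge K_1\xi_k^*$, with $K_1$ a large constant. Whenever $|\varphi_j|\ge\eps(1+\|x_k+y\|)$, we have $\delta_k|\varphi_j|\ge\eps K_1\xi^*_k/2$. By Assumption~\ref{hyp}(iii), the observations in the block then form an $\eps$-experiment at $x_k+y$. If instead $\delta_k(1+\|x_k\|)<K_1\xi^*_k$, then $V_{k+1}\le K(\xi_k^*)^{2p}$, because $\delta_{k+1}\ge1$. Combining the two cases with \eqref{eq:V} and \eqref{eq:choice}, we get
\[
\tE V_{k+1}\le\tfrac12\tE V_k+K .
\]
Thus $\sup_k\tE V_k<\infty$. On block $k$, both $\|X_t\|^p$ and the $p$-th power of the fuel are at most $K(V_k+(\xi_k^*)^p)$. The control is therefore $p$-stabilizing.
\end{proof}

\section{The stabilization thresholds}\label{sec:thr}

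We can now state the main results.

\begin{theorem}\label{th:main}
Suppose that Assumption~\ref{hyp} holds and let $0\le p\le1$. A $p$-stabilizing control exists if and only if \eqref{eq:H} holds.
\end{theorem}

\begin{proof}
Necessity follows from Proposition~\ref{pr:tight} if $p=0$ or $J=\emptyset$, and from Proposition~\ref{pr:moment} otherwise. For $p>0$, sufficiency is Theorem~\ref{th:suff}, since \eqref{eq:H} implies \eqref{eq:S}. Finally, (H$_0$) implies \eqref{eq:H} for all small $p>0$, and a $p$-stabilizing control is $0$-stabilizing.
\end{proof}

For $p\ge1$, consider the cost of the ergodic singular control problem,
\[
\mathcal J_p(\nu)=\limsup_{T\to\infty}\frac1T\,\tE\Bigl[\int_0^T\|X_t\|^p\,\dd t+|\nu|_T\Bigr].
\]

\begin{theorem}\label{th:fuel}
Under Assumption~\ref{hyp}, the following are equivalent:
\begin{enumerate}
\item[(a)] some $0$-stabilizing control satisfies $\limsup_{T\to\infty}T^{-1}\tE|\nu|_T<\infty$;
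\item[(b)] $\inf_\nu\mathcal J_1(\nu)<\infty$;
\item[(c)] $(1+1/k)\sum_{i\le k}\lambda_i^J<C_J$ for all $J$ and all $1\le k\le\dim U_J$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{th:main}, (c) implies (a) and (b). By Propositions~\ref{pr:tight} and~\ref{pr:moment}, (b) implies (c). Assume (a). Then $U_\emptyset=\{0\}$ by Proposition~\ref{pr:tight}. For $t'>t$,
\[
X_t^+=e^{A(t-t')}X^+_{t'}-\int_{(t,t']}e^{A(t-r)}\Pi^+(\sigma\,\dd W_r+\dd\nu_r),
\]
where $\Pi^+$ is the spectral projection onto $E^+$. By tightness, the first term tends to zero in probability as $t'\to\infty$. Writing $\Phi(r)=\tE|\nu|_r\le K(1+r)$, we deduce
\[
\tE\|X_t^+\|\le K+K\int_{(t,\infty)}e^{-c(r-t)}\,\dd\Phi(r).
\]
The time averages of the right-hand side are bounded. Proposition~\ref{pr:moment} with $p=1$ now gives (c).
\end{proof}

\begin{theorem}\label{th:high}
Suppose that Assumption~\ref{hyp} holds, that $p>1$, and that $\EE\|X_{0^-}\|^{2p}<\infty$.
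\begin{enumerate}
\item[(i)] Under \eqref{eq:H} and \eqref{eq:S}, a $p$-stabilizing control exists and $\inf_\nu\mathcal J_p(\nu)<\infty$.
\item[(ii)] If $\inf_\nu\mathcal J_p(\nu)<\infty$, then $U_\emptyset=\{0\}$ and the inequalities in \eqref{eq:H} hold with $\le$. They are strict if $p\le2$.
\item[(iii)] If $A$ has no real eigenvalue in $[0,\infty)$, then \textup{(H$_2$)} is necessary and sufficient both for a $2$-stabilizing control to exist and for $\inf_\nu\mathcal J_2(\nu)<\infty$, provided $\EE\|X_{0^-}\|^4<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem~\ref{th:suff}, and (ii) from Section~\ref{sec:nec}. In (iii), the eigenvalues on each nonzero $U_J$ come in conjugate pairs, so $\lambda_1^J=\lambda_2^J$. The case $k=2$ of (H$_2$) then reads $4\lambda_1^J<C_J$, which is (S$_2$).
\end{proof}

\begin{remark}
On every bounded time interval, the controls of Theorem~\ref{th:suff} have finite fuel and non-accumulating jumps, as required in \cite{CF}. The necessary conditions hold for all controls. Hence these two restrictions do not affect the thresholds above.
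\end{remark}

\begin{remark}
For $p>1$ we do not decide the case in which \eqref{eq:H} holds and \eqref{eq:S} fails. Condition \eqref{eq:S} is used only in the case $\mathsf h=0$ of Theorem~\ref{th:loc} and in Step~2 of Proposition~\ref{pr:plan}.
\end{remark}

\appendix
\section{Technical results}\label{app}

\begin{lemma}\label{lem}
Fix a sensor $j$ and $\beta\in(0,1)$. There are $c,K>0$ with the following properties.
\begin{enumerate}
\item[(i)] If $x\in E$ and $\|x\|_j>0$, then $|c_j\cdot Z_tx|\ge|c_j\cdot e^{At}x|>c\|x\|_j$ for all $t\in[0,1]$ outside a set of measure at most $\beta$.
\item[(ii)] Let $q\colon[0,1]\to\R$ be measurable and $R>0$. The points $x\in E$ for which $|c_j\cdot Z_tx-q_t|\le R$ on a set of measure at least $\beta$ are covered by $K$ sets of $j$-diameter at most $KR$.
\item[(iii)] For every $T>0$ there is a set $\Sigma_j$ of at most $K$ measurable functions $[0,T]\to\{-1,1\}$ such that, whenever $\|x\|_j>0$, one of them equals $\sgn(c_j\cdot e^{At}x)$ outside a set of measure at most $\beta T$.
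\end{enumerate}
\end{lemma}

\begin{proof}
(i) The output $c_j\cdot e^{At}x$ depends only on the image of $x$ in $E/N_j$. If the claim failed, compactness of the unit sphere of $E/N_j$ would give $x\notin N_j$ whose output vanishes on a set of positive measure. The output is analytic, so it would vanish identically, a contradiction.

(ii) Apply (i) with $\beta^2/4$ in place of $\beta$. There is $K_1$ such that, if two points of the set satisfy $\|x-x'\|_j>K_1R$, their sets of times overlap in measure at most $\beta^2/4$. If $N=\lceil2/\beta\rceil$ points were pairwise so separated, Bonferroni's inequality would give $1\ge N\beta-N^2\beta^2/8\ge3/2$. A maximal separated family therefore has fewer than $N$ points, and the balls of radius $K_1R$ around them cover the set.

(iii) We use two facts from \cite[Section~7]{Du}. The positivity sets of a $d$-dimensional vector space of functions form a class of Vapnik--Chervonenkis dimension at most $d$. For any probability measure, such a class has a $\beta$-net for the measure of the symmetric difference, of cardinality bounded in terms of $d$ and $\beta$ only. Apply them to the functions $t\mapsto c_j\cdot e^{At}x$ and the uniform law on $[0,T]$, noting that the zeros of a nonzero output form a null set.
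\end{proof}

\end{document}
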